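# Implicit Regularization of Large Neural Networks under Infinitely Long Noisy Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** We identify the function learned by an infinitely wide two-layer network when both layers are trained forever by noisy gradient flow, in the mean-field scaling, without weight decay or annealing. For saturating activations, the predictor converges uniformly, at a polynomial rate, to the minimum-norm interpolant of an explicit kernel. This holds for every initialization with finite second moment, every positive noise level and every data set with distinct inputs. The kernel is neither the neural tangent kernel nor the Gaussian process kernel. For ReLU, the selected complexity measure is an indefinite quadratic form, and there is a sharp threshold depending only on the inputs. On one side, the predictor converges to the minimizer of this form. On the other, the loss still tends to zero, but the predictor can diverge like a power of time away from the data.

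## 1 Introduction

An overparametrized network can fit its training data in many ways, and its predictions elsewhere depend on which fit the algorithm prefers. For regression, this preference is understood when the network stays close to its linearization. Much less is known in the mean-field regime, where the hidden neurons move.

Acciaio, Heiss, Pammer and Yan [1] study mean-field training in a deterministic and in a diffusive regime. They ask whether implicit regularization survives as the training time tends to infinity, and whether training then picks an interpolant of least complexity. Their answer concerns the deterministic regime: if the flow converges to a global minimizer, then the limit is a minimizer closest to the initialization in a Finsler pseudo-distance $d_G$. This does not single out an interpolant, since all interpolants are at the same $d_G$-distance from the initialization (Appendix A).

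We answer the question in the diffusive regime. Here the parameters spread to infinity and their distribution has no limit. After rescaling, it approaches a centered Gaussian, which represents the zero function. The predictor is carried by a vanishing correction to this Gaussian, and we compute the contribution of that correction.

**Our contributions.**

- For saturating activations, such as tanh, the logistic function and the clipped ReLU, the predictor always converges to the minimum-norm interpolant of
$$
k_0(x,x')=\arcsin\varrho+\int_0^\varrho\frac{\arcsin v}{v}\,dv,\qquad \varrho=\frac{1+x\cdot x'}{\sqrt{(1+|x|^2)(1+|x'|^2)}}. \tag{1.1}
$$
An unpenalized intercept is added when $\sigma(+\infty)+\sigma(-\infty)\ne0$. Apart from this, the limit does not depend on the activation, the loss, the noise level or the initialization (Theorem 4.1).
- For ReLU, an explicit number $\Gamma$, determined by the inputs, separates two regimes. If $\Gamma>1$, training selects an explicit interpolant. If $\Gamma<1$, the predictor has a mode growing like $t^\alpha$, with $\alpha\in(0,\frac12)$ (Theorem 4.3).
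- Neither theorem assumes convergence or closeness to a linear regime. The global part of the proof rests on a monotonicity formula for the free energy divided by $\log t$, and on a reflection of the output weight.

**Paper organization.** Section 2 introduces the dynamics and a rescaled free energy. Section 3 proves that this free energy decays and derives a linear equation for the predictor. Section 4 proves the two selection theorems.

### 1.1 Related Literature

Explicit descriptions of the implicit bias of wide networks are known in the lazy regime [14, 15] and for classification with exponential-tailed losses [8]. For the square loss, Vardi and Shamir [22] show that no nontrivial regularizer describes noiseless training of even a single ReLU neuron. The general global optimality results for noiseless mean-field flows assume convergence [7, 19]. The regularizers proposed in [1, 23] are defined through the training data or the flow itself.

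The convergence theory of mean-field Langevin dynamics [6, 13, 17, 18] uses a confining penalty, and the limit minimizes the explicitly penalized objective. Without confinement there may be no Gibbs measure [12]. At finite width and vanishing step size, Li, Wang and Arora [16] derive a limiting diffusion along the manifold of minimizers.

Closest to our computation is the work of Avidan, Li and Sompolinsky [3]. In the lazy scaling and with weight decay, they use path integrals to derive a linear Volterra equation for the mean predictor. It leads from the tangent kernel predictor to the Gaussian process predictor. Our equation (3.6), without its remainder, is the analogue without weight decay. In the mean-field scaling it holds only asymptotically, and much of our work goes into proving this. To our knowledge, the limits and the instability found here are new.

Relative entropy in self-similar variables is a classical tool [21]. The comparison with a tilted Gaussian in Lemma 3.3 follows [6, 18].

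### 1.2 Notations

A neuron is $\theta=(w,u)\in\mathbb R\times\mathbb R^{d+1}$, where $u$ collects the inner weights and the bias. We put $D=d+2$ and $\tilde x=(x,1)$. We write $m_2$ for the second moment, $\mathcal H(\cdot|\cdot)$ for relative entropy, and $\gamma$ for the standard Gaussian measure in any dimension. The norms $\|\cdot\|_1,\|\cdot\|_2$ and the product $\langle\cdot,\cdot\rangle$ refer to $\gamma$.

On functions of $u$, let $\mathcal N=-\Delta+u\cdot\nabla$, and let $\Pi_j$ be the projection onto its eigenspace with eigenvalue $j$. We set $\|\chi\|_{\rm Lip}=|\chi(0)|+\|\nabla\chi\|_\infty$. Constants $C$ never depend on time.

## 2 Problem Setup

### 2.1 Mean field formulation of noisy training

For data $(x_i,y_i)_{i=1}^M$ in $\mathbb R^d\times\mathbb R$, define
$$
f_\mu(x)=\int w\,\sigma(u\cdot\tilde x)\,\mu(d\theta),\qquad L(\mu)=\frac1M\sum_{i=1}^M\tilde L\big(f_\mu(x_i)-y_i\big).
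$$

**Assumption 2.1.** The following hold throughout.

1. The inputs $x_i$ are distinct.
2. $\tilde L$ is convex with Lipschitz derivative, $\tilde L(0)=0$, and $\tilde L(z)\ge z^2/C$ for $|z|\le1$.
3. The activation is saturating or is the ReLU $\max(z,0)$. *Saturating* means that $\sigma$ is Lipschitz, $|\sigma'(z)|\le Ce^{-|z|/C}$ a.e., and the limits $\sigma_\pm=\sigma(\pm\infty)$ differ.

We set $p=0$ for saturating activations and $p=1$ for ReLU.

**Definition 2.2.** Let $\epsilon>0$. A *training dynamic* is the flow of laws $(\mu_t)_{t\ge0}$, with locally bounded second moments, of a weak solution of
$$
d\theta_t=\sum_i r_i(t)\,\nabla_\theta\big[w\sigma(u\cdot\tilde x_i)\big](\theta_t)\,dt+\epsilon\,dW_t,\qquad r_i(t)=-\tfrac1M\tilde L'\big(f_{\mu_t}(x_i)-y_i\big).
$$

*Remark 2.3.* A training dynamic exists for every $\mu_0$ with finite second moment (Appendix B). Changing time to $\epsilon^2t$ replaces $(\epsilon,\tilde L)$ by $(1,\tilde L/\epsilon^2)$, so we take $\epsilon=1$ from now on.

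### 2.2 Preliminaries

We use four standard inequalities.

The logarithmic Sobolev inequality with the Holley–Stroock perturbation [4] states that, for bounded $g$ and the probability measure $\pi\propto e^{2g}\gamma$,
$$
\tfrac12\mathcal H(\nu|\pi)\le e^{4\|g\|_\infty}\int\big|\nabla\sqrt{d\nu/d\pi}\big|^2d\pi. \tag{2.1}
$$
The Gaussian $L^1$ Poincaré inequality [20] is
$$
\Big\|F-\int F\,d\gamma\Big\|_1\le\sqrt{\pi/2}\,\|\nabla F\|_1. \tag{2.2}
$$
The entropy inequality $\int F\,d\nu\le\mathcal H(\nu|\gamma)+\log\int e^Fd\gamma$ gives, for $\lambda\ge0$,
$$
\int_{|\theta|>\lambda}|\theta|^2d\nu\le4\mathcal H(\nu|\gamma)+Ce^{-\lambda^2/8}. \tag{2.3}
$$
Finally, the weighted Pinsker inequality [10] gives
$$
\int(1+|\theta|^2)\,d|\nu-\gamma|\le C\big(\mathcal H(\nu|\gamma)^{1/2}+\mathcal H(\nu|\gamma)\big). \tag{2.4}
$$

### 2.3 From training to a rescaled free energy

Let $t=e^s$ and let $\rho_s=\psi_s^2\gamma$ be the law of $\theta_t/\sqrt t$. We keep the letters $\theta=(w,u)$ for the rescaled variable. Dots denote derivatives in $s$. Put
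$$
\sigma_{s,x}(u)=e^{-ps/2}\sigma(e^{s/2}u\cdot\tilde x),\qquad q_s(\chi)=e^{(1+p)s/2}\int w\chi(u)\,d\rho_s,
$$
so that $f_{\mu_t}(x)=q_s(\sigma_{s,x})$. As $s\to\infty$, $\sigma_{s,x}$ converges a.e. to
$$
\bar\sigma_x(u)=\tfrac{\sigma_++\sigma_-}2+\tfrac{\sigma_+-\sigma_-}2\operatorname{sgn}(u\cdot\tilde x)\quad(p=0),\qquad \bar\sigma_x(u)=\max(u\cdot\tilde x,0)\quad(p=1).
$$
The functions $\bar\sigma_i:=\bar\sigma_{x_i}$ are singular on distinct hyperplanes. They are therefore linearly independent, even on the unit ball and modulo affine functions.

Define
$$
R=e^{(1+p)s/2}r,\qquad h=\sum_iR_i\sigma_{s,x_i},\qquad g=w\,h(u),\qquad V=\nabla g-\nabla\log\psi.
$$
The rescaled process has drift $\nabla g-\theta/2$ and unit noise. Hence $\partial_s\rho+\nabla\cdot(V\rho)=0$. The *free energy* and the *dissipation* are
$$
\mathcal F=L(\mu_t)+\tfrac12\mathcal H(\rho|\gamma),\qquad \mathcal D=\int\big(h^2+|\partial_w\log\psi|^2+|V_u|^2\big)d\rho.
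$$
We also need
$$
J=\int|V|^2d\rho,\qquad Z_w=\int g\,d\rho=\sum_ir_if_{\mu_t}(x_i),\qquad Z_u=\int u\cdot\nabla_ug\,d\rho.
$$

**Lemma 2.4.** *The function $\mathcal F$ is finite and locally absolutely continuous, and $\mathcal D$ is locally integrable. For a.e. $s$,*
$$
\mathcal D=J+Z_w,\qquad J\le2\mathcal D,\qquad \dot{\mathcal F}=-\mathcal D+\tfrac12(Z_w-Z_u)\le D/4. \tag{2.5}
$$

*Proof.* The process $\theta_{t'}-(1-t'/t)\theta_0$, $t'\le t$, starts at $0$, ends at $\theta_t$, and has a drift of finite energy. By Girsanov's theorem, $\mathcal H(\rho_s|\gamma)<\infty$.

A solution of a Fokker–Planck equation with unit noise, square-integrable drift, bounded second moments and finite initial entropy has time-integrable Fisher information [5, Section 7.4]. Thus $J$ and $\mathcal D$ are locally integrable. The chain rule for entropy [2, Sections 10.1 and 10.4] then gives
$$
\tfrac{d}{ds}\tfrac12\mathcal H(\rho|\gamma)=\int\nabla\log\psi\cdot V\,d\rho.
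$$
By mollification and truncation, the continuity equation can be tested with locally Lipschitz functions whose gradient grows linearly. Hence
$$
\dot L=-\int\nabla g\cdot V\,d\rho-\tfrac12(Z_w+Z_u),\qquad \dot{\mathcal F}=-J-\tfrac12(Z_w+Z_u). \tag{2.6}
$$
Since $h$ does not depend on $w$, we have $2\int h\,\partial_w\log\psi\,d\rho=Z_w$. Expanding $V_w^2=(h-\partial_w\log\psi)^2$ gives $\mathcal D=J+Z_w$ and $J\le2\mathcal D$.

For a Lipschitz vector field $\xi$, integration by parts gives
$$
\int V\cdot\xi\,d\rho=\int\big(\nabla g\cdot\xi-\tfrac12\theta\cdot\xi+\tfrac12\nabla\cdot\xi\big)d\rho. \tag{2.7}
$$
Taking $\xi=\theta$ and using $|V\cdot\theta|\le|V|^2+|\theta|^2/4$ yields
$$
\tfrac14m_2(\rho)\le J+Z_w+Z_u+D/2. \tag{2.8}
$$
Together with (2.6), this gives $\dot{\mathcal F}\le D/4$. ∎

## 3 Long-Time Formulation

### 3.1 Vanishing of the dissipation

For saturating activations, the right-hand side of (2.5) has no sign. The difficulty is that neurons could remain trapped near the hyperplanes $u\cdot\tilde x_i=0$ while the reference Gaussian spreads. We show that trapped mass increases $\mathcal F$ at a rate of at most about $\mathcal F/s$.

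**Proposition 3.1.** *Every training dynamic satisfies $\int_1^\infty\mathcal D_s\,ds/s<\infty$.*

*Proof.* For ReLU, homogeneity gives $Z_u=Z_w$. Thus $\dot{\mathcal F}=-\mathcal D$, and the claim follows from $\mathcal F\ge0$.

Let $p=0$ and let $s$ be large. By Lemma 2.4, $\mathcal F\le Cs$. Hence $m_2(\rho)\le Cs$ and, since $|r|^2\le CL$, also $|R|\le C\sqrt s\,e^{s/2}$.

**Step 1: A vector field adapted to the hyperplanes.** Put $z_i=u\cdot\tilde x_i$, $N=\lceil\sqrt s\rceil$, and $\lambda_k=2^ks^2e^{-s/2}$. Take a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. For $I\subset\{1,\dots,M\}$, let $P_I$ be the orthogonal projection onto $\operatorname{span}\{\tilde x_i:i\in I\}$. Define
$$
\xi(u)=\frac1N\sum_{k=0}^{N-1}\sum_I\zeta_{I,k}(u)P_Iu,\qquad \zeta_{I,k}=\prod_{i\in I}\zeta(z_i/\lambda_k)\prod_{i\notin I}\big(1-\zeta(z_i/\lambda_k)\big).
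$$
For each $k$, the functions $\zeta_{I,k}$ sum to one, and $|P_Iu|\le C\lambda_k$ on the support of $\zeta_{I,k}$. If $|z_i|\le\lambda_0$, only sets containing $i$ contribute. Therefore
$$
|\xi|\le C\lambda_N,\qquad u\cdot\xi\ge0,\qquad \xi\cdot\tilde x_i=z_i\ \text{ if }|z_i|\le\lambda_0.
$$
The term $\nabla\zeta_{I,k}\cdot P_Iu$ is bounded. It vanishes unless $\lambda_k<|z_i|<\lambda_{k+1}$ for some $i$, which happens for at most $M$ values of $k$. Hence
$$
\nabla\cdot\xi\le \operatorname{rk}(u)+C/N,\qquad \operatorname{rk}(u):=\dim\operatorname{span}\{\tilde x_i:|z_i|\le\lambda_N\}.
$$

**Step 2: A bound on $Z_u$.** We have
$$
(u-\xi)\cdot\nabla_ug=w\sum_iR_i\,e^{s/2}\sigma'(e^{s/2}z_i)(z_i-\xi\cdot\tilde x_i).
$$
The $i$-th term vanishes unless $e^{s/2}|z_i|\ge s^2$. By the exponential decay of $\sigma'$, the integral of this expression is $O(e^{-s})$. Applying (2.7) to $(0,\xi)$ gives
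$$
-Z_u\le J+\tfrac12\int\operatorname{rk}\,d\rho+Cs^{-1/2}.
$$

**Step 3: The entropy of trapped mass.** Since $\gamma(\operatorname{rk}=j)\le C\lambda_N^j$, the entropy inequality gives
$$
\log(1/\lambda_N)\int\operatorname{rk}\,d\rho\le2\mathcal F+C.
$$
Now $\log(1/\lambda_N)\ge s/2-C\sqrt s$ and $\operatorname{rk}\le d+1$. Thus $\frac14\int\operatorname{rk}\,d\rho\le\mathcal F/s+Cs^{-1/2}$.

By (2.5), $\dot{\mathcal F}=-\frac12(\mathcal D+J+Z_u)$. Combining the estimates,
$$
\frac d{ds}\Big(\frac{\mathcal F}s\Big)\le-\frac{\mathcal D}{2s}+Cs^{-3/2}.
$$
Integrating and using $\mathcal F\ge0$ concludes the proof. ∎

### 3.2 From small dissipation to decay of the free energy

The potential $g$ may have arbitrarily deep wells. The next estimate is insensitive to them, because $g$ is odd in $w$.

**Lemma 3.2 (Reflection).** *For a.e. $s$, $\|\psi^2-1\|_1\le8\sqrt{\mathcal D}$.*

*Proof.* Let $\check\psi(w,u)=\psi(-w,u)$, and let $\check V$ be the reflected vector field. We have $\nabla\psi=(\nabla g-V)\psi$ and $\nabla\check\psi=(-\nabla g-\check V)\check\psi$. The potential cancels in the product:
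$$
\nabla(\psi\check\psi)=-(V+\check V)\,\psi\check\psi.
$$
By Cauchy–Schwarz and (2.2), $\|\psi\check\psi-\langle\psi,\check\psi\rangle\|_1\le\sqrt{2\pi J}$.

The function $\psi-\check\psi$ is odd in $w$, so the Gaussian Poincaré inequality in $w$ gives $\|\psi-\check\psi\|_2\le2\|\partial_w\psi\|_2\le2\sqrt{\mathcal D}$. Hence both $\|\psi^2-\psi\check\psi\|_1$ and $|1-\langle\psi,\check\psi\rangle|$ are at most $2\sqrt{\mathcal D}$. Add the three bounds and use $J\le2\mathcal D$. ∎

**Lemma 3.3 (Almost sharp entropy bound).** *For every $\eta>0$ there is $\delta>0$ such that, for a.e. $s$ with $|R|\le\delta$,*
$$
\tfrac12\mathcal H(\rho|\gamma)\le(1+\eta)J+2|Z_w|+\eta|R|^2.
$$

The proof is given in Appendix B. We also use that, for bounded $\chi$,
$$
\Big|\int w\chi(u)\,d\rho\Big|\le2\sqrt{\mathcal F}\,\|\chi\|_2+3\mathcal F\|\chi\|_\infty. \tag{3.1}
$$
Indeed, the entropy inequality applied conditionally on $u$ gives $\int\mathbb E_\rho[w|u]^2d\rho\le4\mathcal F$. Moreover $\|\chi\psi\|_2\le\|\chi\|_2+\|\chi\|_\infty\|\psi-1\|_2$, and $\|\psi-1\|_2^2\le\mathcal H(\rho|\gamma)\le2\mathcal F$.

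**Theorem 3.4 (Decay of the free energy).** *For $\eta\in(0,1)$ there are $s_\eta,\delta_\eta,C_\eta>0$, independent of $y$ and $\mu_0$, with the following property. If $s_1\ge s_\eta$ and $\Xi:=\mathcal F_{s_1}+|y|^2e^{-(1+p)s_1}\le\delta_\eta$, then*
$$
\sup_{s\ge s_1}e^{(1-\eta)(s-s_1)}\mathcal F_s+\int_{s_1}^\infty e^{(1-\eta)(s-s_1)}\mathcal D_s\,ds\le C_\eta\Xi, \tag{3.2}
$$
*and, for a.e. $s\ge s_1$,*
$$
|R|^2\le C_\eta\int h^2d\rho\le C_\eta\mathcal D,\qquad L+\sum_i|f_{\mu_t}(x_i)-y_i|^2\le C_\eta|r|^2. \tag{3.3}
$$
*Every training dynamic admits such a time $s_1$.*

*Proof.* Let $s$ be large and $\min(\mathcal D,\mathcal F)$ small. By Lemma 3.2 or Pinsker's inequality, $\rho$ is close to $\gamma$ in total variation. The Gram matrix of the functions $\sigma_{s,x_i}1_{|u|\le1}$ under $\rho$ is then uniformly positive definite. This gives the first part of (3.3).

It follows that $r$ or $L$ is small, so $|f_{\mu_t}(x_i)-y_i|\le1$. The second part of (3.3) now follows from $z\tilde L'(z)\ge\tilde L(z)\ge z^2/C$ on $[-1,1]$. In particular $|Z_w|\le|r||y|+C|r|^2$. Put $\upsilon_s=|y|^2e^{-(1+p)s}$. For any fixed $\eta'>0$ and large $s$, we obtain
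$$
L+|Z_w|\le\eta'\mathcal D+C\upsilon_s.
$$
If $\mathcal D$ is small, Lemma 3.3 applies. After adjusting $\eta'$, it gives
$$
\mathcal F\le(1+\eta')\mathcal D+C\upsilon_s. \tag{3.4}
$$
This also holds when $\mathcal F$ is small, since it is trivial if $\mathcal D\ge\mathcal F$. Proposition 3.1 and (3.4) show that $\liminf_{s\to\infty}\mathcal F_s=0$, which proves the last assertion.

Suppose now that $\mathcal F$ is small. If $p=0$, apply (3.1) to $z\sigma'(z)$ evaluated at $z=e^{s/2}u\cdot\tilde x_i$. This gives
$$
|Z_u|\le C\sqrt{\mathcal D}\,\big(e^{-s/4}\sqrt{\mathcal F}+\mathcal F\big)\le\eta'(\mathcal D+\mathcal F).
$$
If $p=1$, then $Z_u=Z_w$. In both cases, (2.5) and (3.4) yield
$$
\dot{\mathcal F}+\eta'\mathcal D\le-(1-4\eta')\mathcal F+C\upsilon_s.
$$
Take $\eta'=\eta/4$, multiply by $e^{(1-\eta)(s-s_1)}$ and integrate. This proves (3.2) up to the first time at which $\mathcal F$ exceeds the smallness threshold. If $\delta_\eta$ is small enough, the same bound shows that there is no such time. ∎

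Set $c_s=e^{(1+p)s/2}R_s$. For every $\eta>0$, Theorem 3.4 gives
$$
\mathcal F_s=O(e^{-(1-\eta)s}),\qquad\int^\infty e^{-\eta s}\big(e^s\mathcal D_s+|c_s|^2\big)ds<\infty. \tag{3.5}
$$

### 3.3 A linear equation for the predictor

Fix a time $s_1$ as in Theorem 3.4. For $\chi\in W^{2,\infty}_{\rm loc}$, put
$$
\|\chi\|_*=\|\chi\|_{\rm Lip}+\|\mathcal N\chi/(1+|u|)\|_\infty.
$$

**Lemma 3.5.** *If $\|\chi\|_*<\infty$, then for a.e. $s\ge s_1$,*
$$
\dot q_s(\chi)=-\tfrac12q_s\big((\mathcal N-p)\chi\big)+\sum_ic_{s,i}\langle(1+\mathcal N)\chi,\bar\sigma_i\rangle+E_s(\chi). \tag{3.6}
$$
*For $p=0$, the remainder satisfies $|E_s(\chi)|\le Cs^2e^{s/2}(\mathcal D+\mathcal F+e^{-s})\|\chi\|_*$. For $p=1$,*
$$
E_s(\chi)=e^s\int\nabla(w\chi)\cdot\nabla g\,d(\rho-\gamma),\qquad|E_s(\chi)|\le Ce^s|R|\sqrt{\mathcal F}\,\|\chi\|_{\rm Lip}. \tag{3.7}
$$

The proof is in Appendix B. We solve (3.6) with the Laplace transform $\hat v(z)=\int_0^\infty e^{-z\tau}v_{s_1+\tau}d\tau$. By (2.4) and (3.5), the transforms of all its terms converge for $\operatorname{Re}z>0$.

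The eigenspaces of $\mathcal N$ with $j\le p$ are not damped in (3.6), so we treat them separately. They have the orthonormal basis $\mathbf e=1$ if $p=0$, and $\mathbf e=(1,u)$ if $p=1$. Write $\chi=b(\chi)\mathbf e+\chi^\circ$, where $b(\chi)$ is a row vector and $\chi^\circ\perp\mathbf e$. Let $n_s=q_s(\mathbf e)$.

For $\operatorname{Re}z>-\frac12$, define the row vector
$$
K_z(\chi)_i=\sum_{j>p}\frac{j+1}{z+(j-p)/2}\langle\Pi_j\chi,\bar\sigma_i\rangle.
$$
Let $B$ and $K_z$ be the matrices with rows $b(\bar\sigma_i)$ and $K_z(\bar\sigma_i)$. Put $\Lambda_z=z$ if $p=0$, and $\Lambda_z=\operatorname{diag}(z-\frac12,\frac z2,\dots,\frac z2)$ if $p=1$. Finally, set
$$
T_z(\chi)=K_z(\chi)K_z^{-1},\qquad Q_z=\Lambda_z+B^\top K_z^{-1}B.
$$

**Lemma 3.6.** *On $\operatorname{Re}z\ge-\frac14$, the matrix $K_z$ is invertible and $|K_z^{-1}|\le C(1+|z|)^2$. Moreover, $|Q_zv|\ge\frac12|\operatorname{Im}z||v|$ for every $v$. For real $z$, $Q_z$ is symmetric and $\partial_zQ_z\succeq\frac12I$.*

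*Proof.* The matrices $(\langle\Pi_j\bar\sigma_i,\bar\sigma_k\rangle)_{i,k}$ are positive semidefinite, and their sum over $j>p$ is positive definite. Each coefficient in $K_z$ has real part at least $(1+|z|)^{-2}/C$. This proves the first claim.

The imaginary part of each coefficient has the sign opposite to $\operatorname{Im}z$. Hence $\operatorname{Im}(v^*K_z^{-1}v)$ has the sign of $\operatorname{Im}z$, which gives the second claim. The last claim holds because the coefficients decrease in real $z$. ∎

We consider $\chi=\bar\sigma_x$ if $p=0$, and any Lipschitz $\chi$ if $p=1$. Let
$$
S_\tau=e^{-\tau(\mathcal N-p)/2},\qquad\chi_z=\int_0^\infty e^{-z\tau}S_\tau\chi^\circ\,d\tau,
$$
so that $\big(z+\frac12(\mathcal N-p)\big)\chi_z=\chi^\circ$. These functions are admissible in Lemma 3.5:

- If $p=0$, then $\chi_z$ depends on one coordinate $v$, and $S_\tau\operatorname{sgn}(v)=\operatorname{erf}\big(v/\sqrt{2(e^\tau-1)}\big)$. Thus $z\mapsto\chi_z$ is holomorphic for $\operatorname{Re}z>-\frac12$. On $\operatorname{Re}z\ge-\frac14$ we have $\|\chi_z\|_*\le C(1+|z|)$, uniformly in $x$.
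- If $p=1$, then $S_\tau\chi^\circ$ has mean zero and gradient $e^{-\tau\mathcal N/2}\nabla\chi^\circ$. Thus $\|S_\tau\chi^\circ\|_{\rm Lip}\le C\|\chi\|_{\rm Lip}$, and $S_\tau\chi^\circ$ and its gradient tend to zero pointwise. For $\operatorname{Re}z>0$, $\chi_z$ is Lipschitz, and it is $C^2$ by elliptic regularity.

Testing (3.6) with $\chi_z$ and with $\mathbf e$ gives
$$
\hat q(\chi)=b(\chi)\hat n+K_z(\chi)\hat c+\omega(\chi),\qquad\Lambda_z\hat n=B^\top\hat c+\omega_0,
$$
where $\omega(\chi)=(q_{s_1}+\hat E)(\chi_z)$ and $\omega_0=(q_{s_1}+\hat E)((1+\mathcal N)^{-1}\mathbf e)$. Put $Y_i=\hat q(\bar\sigma_i)-\omega(\bar\sigma_i)$. Eliminating $\hat c=K_z^{-1}(Y-B\hat n)$, we obtain
$$
Q_z\hat n=B^\top K_z^{-1}Y+\omega_0,\qquad \hat q(\chi)=\big(b(\chi)-T_z(\chi)B\big)\hat n+T_z(\chi)Y+\omega(\chi). \tag{3.8}
$$

If $Q_0\succ0$, the corresponding stationary predictor is
$$
f_\infty(x)=b(\bar\sigma_x)n_\infty+T_0(\bar\sigma_x)(y-Bn_\infty),\qquad n_\infty=Q_0^{-1}B^\top K_0^{-1}y. \tag{3.9}
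$$
Here $n_\infty$ is the unique minimizer of
$$
n^\top\Lambda_0n+(y-Bn)^\top K_0^{-1}(y-Bn). \tag{3.10}
$$
If $B=0$, we use (3.9) with $n_\infty=0$.

## 4 Implicit Regularization under Infinite Training Time

### 4.1 Saturating activations

Let $\mathbb H_0$ be the reproducing kernel Hilbert space of the kernel (1.1).

**Theorem 4.1 (Universal selection).** *Let $\sigma$ be saturating. Let $f_\infty=\phi+\beta$, where $(\phi,\beta)$ is the unique solution of*
$$
\min\big\{\|\phi\|_{\mathbb H_0}:\ \phi(x_i)+\beta=y_i\ \text{ for all }i\big\}.
$$
*Here $\beta$ ranges over $\mathbb R$ if $\sigma_++\sigma_-\ne0$, and $\beta=0$ otherwise. There is $\delta>0$, depending only on the inputs and on $\sigma_\pm$, such that every training dynamic satisfies*
$$
\sup_{x\in\mathbb R^d}|f_{\mu_t}(x)-f_\infty(x)|=O(t^{-\delta}).
$$

*Remark 4.2.* Write $\arcsin\varrho=\sum_j a_j\varrho^j$. At large weight variance, the centered Gaussian process kernel has coefficients proportional to $a_j$, and the tangent kernel has coefficients proportional to $(j+1)a_j$. The selected kernel has coefficients $\frac{j+1}ja_j$. In (1.1), the first term comes from training the hidden layer and the second from training the output layer.

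*Proof of Theorem 4.1.* **Step 1: The variational problem.** By Mehler's formula, $\langle\Pi_j\bar\sigma_x,\bar\sigma_{x'}\rangle$ is the term of degree $j$ in the expansion of $\langle\bar\sigma_x,\bar\sigma_{x'}\rangle$ in powers of $\varrho$. The correlation of the two sign functions is $\frac2\pi\arcsin\varrho$. Hence
$$
K_0(\bar\sigma_x)_i=\pi^{-1}(\sigma_+-\sigma_-)^2\,k_0(x,x_i).
$$
Also $b(\bar\sigma_x)=(\sigma_++\sigma_-)/2$ and $\Lambda_0=0$. By (3.10) and the representer theorem, the function in the statement is (3.9).

**Step 2: Analytic continuation.** We have $\|\sigma_{s,x}-\bar\sigma_x\|_2\le Ce^{-s/4}$, since $|\tilde x|\ge1$. By (3.1) and (3.5),
$$
\sup_x|f_{\mu_t}(x)-q_s(\bar\sigma_x)|=O(e^{-s/5}). \tag{4.1}
$$
Since $L\le\mathcal F$, it follows that $q_s(\bar\sigma_i)=y_i+O(e^{-s/5})$. Lemma 3.5 and (3.5) also give
$$
\int^\infty e^{s/4}\sup_{\|\chi\|_*\le1}|E_s(\chi)|\,ds<\infty.
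$$
Thus $Y-y/z$, $\omega(\bar\sigma_x)$ and $\omega_0$ extend holomorphically to $\operatorname{Re}z>-\frac16$, where they are $O(1+|z|)$.

If $B=0$, then $\hat n$ does not enter the formula for $\hat q(\bar\sigma_x)$. Otherwise $Q_0>0$, and by Lemma 3.6, $1/Q_z$ is bounded on a strip $-\delta_0\le\operatorname{Re}z\le1$ with $0<\delta_0<\frac16$.

Put $v_s=q_s(\bar\sigma_x)-f_\infty(x)$. In both cases, (3.8) shows that $\hat v$ is holomorphic on such a strip, because the poles at $0$ cancel. It also gives $|\hat v(z)|\le C(1+|z|)^5$ there, uniformly in $x$.

**Step 3: Inversion.** Let $\zeta$ be a smooth probability density supported in $[0,1]$, and let $\zeta_\lambda=\lambda^{-1}\zeta(\cdot/\lambda)$ for $\lambda\le1$. On the strip, its Laplace transform is $O((1+\lambda|z|)^{-7})$. Moving the inversion contour to $\operatorname{Re}z=-\delta_0$ gives
$$
|(v*\zeta_\lambda)_s|\le C\lambda^{-6}e^{-\delta_0s}.
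$$

To remove the convolution, let $\chi=S_\tau\bar\sigma_x$ with $\tau\le1$. The explicit formula for $S_\tau$ gives
$$
\|\chi-\bar\sigma_x\|_2\le C\tau^{1/4},\qquad \|\chi\|_*+\|\mathcal N\chi\|_\infty\le C/\tau.
$$
Apply (3.1) to $\chi-\bar\sigma_x$, and integrate (3.6) for $\chi$ using (3.5). For $|s-s'|\le\lambda$ and any $\eta>0$, we get
$$
|v_s-v_{s'}|\le Ce^{\eta s}\big(\tau^{1/4}+\tau^{-1}\sqrt\lambda+\tau^{-1}e^{-s/4}\big).
$$
Choose $\lambda=e^{-\delta_0s/7}$, $\tau=\lambda^{1/4}$ and $\eta=\delta_0/224$. Then $v_s=O(e^{-\delta_0s/224})$ uniformly in $x$, and (4.1) concludes the proof. ∎

### 4.2 The ReLU activation

With $\varrho$ as in (1.1), define
$$
a(\varrho)=\sqrt{1-\varrho^2}+\varrho\arcsin\varrho-1,\qquad\kappa(\varrho)=a(\varrho)+2\varrho\int_0^\varrho\frac{a(v)}{v^2}\,dv.
$$
Let $\mathbb H_1$ be the Hilbert space of the kernel $k_1(x,x')=|\tilde x||\tilde x'|\kappa(\varrho)$, and put
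$$
\Gamma=\min\big\{\|\phi\|_{\mathbb H_1}^2:\ \ell\text{ affine},\ \phi(x_i)+\ell(x_i)=|\tilde x_i|\ \text{ for all }i\big\}.
$$

**Theorem 4.3 (Selection or divergence).** *Let $\sigma$ be the ReLU, and suppose that the inputs do not lie in an affine hyperplane.*

*(i) If $\Gamma>1$, every training dynamic satisfies $f_{\mu_t}(x)\to\phi(x)+\ell(x)+\beta|\tilde x|$ for all $x$. Here $(\phi,\ell,\beta)$ is the unique solution of*
$$
\min\big\{\|\phi\|_{\mathbb H_1}^2-\beta^2:\ \ell\text{ affine},\ \phi(x_i)+\ell(x_i)+\beta|\tilde x_i|=y_i\ \text{ for all }i\big\}. \tag{4.2}
$$

*(ii) If $\Gamma<1$, then (4.2) is unbounded below, and $\det Q_\alpha=0$ has exactly one solution $\alpha\in(0,\frac12)$. There is a function $\Psi\not\equiv0$, which depends only on the inputs and vanishes at them, such that every training dynamic satisfies*
$$
f_{\mu_t}(x)=A\,t^\alpha\,\Psi(x)+O(t^\eta)\qquad\text{for all }x\text{ and all }\eta>0,
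$$
*for some $A\in\mathbb R$. If $d\ge2$, then $\Psi\neq0$ almost everywhere.*

*(iii) Let $\Gamma<1$. For every label vector, there is an initialization with $A\ne0$. Moreover, for every $y^0$ outside a hyperplane of $\mathbb R^M$ and every sufficiently large $t_1$, we have $A\ne0$ when $\mu_0=N(0,t_1I)$ and $y$ is a sufficiently small nonzero multiple of $y^0$.*

*Remark 4.4 (Both regimes occur).* If the inputs lie on the unit sphere, then $\Gamma=0$. In this case $n=(1,0,\dots,0,-2/\sqrt\pi)$ satisfies $Bn=0$, and $n^\top Q_\alpha n\ge0$ gives $\alpha\ge\pi/(2\pi+4)>0.3$.

On the other hand, $\Gamma>1$ whenever the inputs include $0,\pm\lambda e_1,\pm2\lambda e_1$ with $\lambda$ large. Suppose that a feasible $\phi$ has norm at most $1$. Along $x=e_1\cot\vartheta$, write $\phi(x)=|\tilde x|\,v\cdot\Phi(\vartheta)$, where $|v|\le1$ and $\Phi$ is a feature map of $\kappa(\cos(\vartheta-\vartheta'))$. This map is $\pi$-periodic and $C^1$, since $\kappa$ is even and $\kappa'(1)<\infty$. Averaging the constraints at opposite points gives
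$$
v\cdot\Phi(0)+\ell(0)\sin\vartheta=1+o(1/\lambda)\qquad\text{for }\cot\vartheta\in\{\lambda,2\lambda\}.
$$
As $\lambda\to\infty$, this forces $\ell(0)\to0$ and $v\cdot\Phi(0)\to1$. The constraint at $0$ then gives $v\cdot\Phi(\pi/2)\to1$. These two features are orthogonal, with squared norm $\kappa(1)\le3a(1)<2$. This contradicts $|v|\le1$.

The proof of Theorem 4.3 uses the following classical facts. For $\eta\ge0$, let $\mathbb W_\eta$ be the algebra of Laplace transforms of measures $k_*\delta_0+k(\tau)d\tau$ on $[0,\infty)$ with $\int e^{-\eta\tau}|k|\,d\tau<\infty$. By the Paley–Wiener theorem [11, Chapter 2], a matrix over $\mathbb W_\eta$ has an inverse over $\mathbb W_\eta$ if it is invertible on $\operatorname{Re}z\ge\eta$ and at infinity.

An element $W\in\mathbb W_\eta$ acts on functions by convolution, and preserves the bound $O(e^{\eta\tau})$. For $\alpha>\eta$, it maps $e^{\alpha\tau}$ to $W(\alpha)e^{\alpha\tau}+O(e^{\eta\tau})$, and $(W(z)-W(\alpha))/(z-\alpha)$ belongs to $\mathbb W_\eta$. If $\eta=0$, it maps a bounded function with limit $v_\infty$ to a function with limit $W(0)v_\infty$.

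*Proof of Theorem 4.3.* **Step 1: The threshold.** The arc-cosine formula [9] reads
$$
\langle\bar\sigma_x,\bar\sigma_{x'}\rangle=\frac{|\tilde x||\tilde x'|}{2\pi}\Big(1+\frac\pi2\varrho+a(\varrho)\Big).
$$
Hence $K_0(\bar\sigma_x)_i=k_1(x,x_i)/\pi$. Also $b(\bar\sigma_x)=(|\tilde x|/\sqrt{2\pi},\tilde x/2)$. Write $b(\bar\sigma_x)n=\beta|\tilde x|+\ell(x)$. Then (3.10) is $\pi$ times the objective in (4.2), minimized over $\phi$.

The form $Q_0$ is positive definite on $\{\beta=0\}$, and its minimum over $\ell$ is $\pi(\Gamma-1)\beta^2$. If $\Gamma>1$, then $Q_0\succ0$, and by Lemma 3.6, $Q_z$ is invertible on $\operatorname{Re}z\ge0$.

If $\Gamma<1$, then $Q_0$ has one negative eigenvalue and the others are positive. Moreover $Q_{1/2}\succ0$, since the first column of $B$ is nonzero. By Lemma 3.6, $Q_z$ is singular at exactly one point $\alpha$ of $\operatorname{Re}z\ge0$. This point lies in $(0,\frac12)$, and $\ker Q_\alpha$ is spanned by a unit vector $n_*$.

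**Step 2: The convolution operators and their inputs.** For $j\ge2$, the function $(z+1)/(z+(j-1)/2)$ has norm at most $2$ in $\mathbb W_0$. By Cauchy–Schwarz in $H^1(\gamma)$,
$$
\sum_j(j+1)|\langle\Pi_j\chi,\bar\sigma_i\rangle|\le C\|\chi\|_{\rm Lip}.
$$
So $(z+1)K_z(\chi)\in\mathbb W_0$. The matrix $(z+1)K_z$ is positive definite at infinity, and is therefore invertible over $\mathbb W_0$. It follows that $T_z(\chi)\in\mathbb W_0$, with norm at most $C\|\chi\|_{\rm Lip}$. Likewise, $Q_z/(z+1)$ lies in $\mathbb W_0$ and is positive definite at infinity. We write the first equation of (3.8) as
$$
\frac{Q_z}{z+1}\,\hat n=B^\top\big[(z+1)K_z\big]^{-1}Y+\frac{\omega_0}{z+1}. \tag{4.3}
$$

The term $\omega(\chi)$ is the transform of
$$
q_{s_1}(S_{s-s_1}\chi^\circ)+\int_{s_1}^sE_{s'}(S_{s-s'}\chi^\circ)\,ds'. \tag{4.4}
$$
The term $\omega_0/(z+1)$ has the same form, with $S_\tau\chi^\circ$ replaced by $e^{-\tau}(1+\mathcal N)^{-1}\mathbf e$. By (3.5) and (3.7), these functions are $O(e^{\eta s})$ for every $\eta>0$, uniformly over $\|\chi\|_{\rm Lip}\le1$. By dominated convergence, they tend to zero if
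$$
\int^\infty e^s|R|\sqrt{\mathcal F}\,ds<\infty. \tag{4.5}
$$
Finally, $q_s(\bar\sigma_i)=f_{\mu_t}(x_i)\to y_i$.

**Step 3: Proof of (i).** The matrix $Q_z/(z+1)$ is invertible over $\mathbb W_0$. Hence (3.8) and (4.3) give
$$
|q_s(\chi)|\le C_\eta e^{\eta s}\|\chi\|_{\rm Lip}. \tag{4.6}
$$
They also give convergence to (3.9), provided that (4.5) holds. It remains to prove (4.5).

Put $U=\nabla\log\psi=\nabla g-V$. By (3.3), $\int|U|^2d\rho\le C\mathcal D$. By (2.6) and (3.3),
$$
\dot L+|R|^2/C\le\int\nabla g\cdot U\,d\rho+Ce^{-s}|R|.
$$
Mollify the ReLU with a smooth even kernel supported in $[-\lambda,\lambda]$, where $\lambda=e^{-s/5}$. Let $\chi_i$ and $g^\lambda$ be the resulting versions of $\bar\sigma_i$ and $g$. By (2.4) and (3.5),
$$
\int|\nabla(g-g^\lambda)|^2d\rho\le C|R|^2(\lambda+\sqrt{\mathcal F})\le C\lambda|R|^2.
$$
Since $\|(1+\mathcal N)\chi_i\|_{\rm Lip}\le C\lambda^{-2}$, integration by parts and (4.6) give
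$$
\int\nabla g^\lambda\cdot U\,d\rho=\tfrac12e^{-s}\sum_iR_i\,q_s\big((1+\mathcal N)\chi_i\big)\le C|R|\lambda^{-2}e^{-(1-\eta)s}.
$$
Young's inequality now yields
$$
\dot L+|R|^2/C\le Ce^{-s/5}\mathcal D+Ce^{-(6/5-2\eta)s}.
$$
Take $\eta<1/20$, multiply by $e^{11s/10}$ and integrate. The term $\frac{11}{10}L\le Ce^{-2s}|R|^2$ is absorbed for large $s$. We obtain $\int^\infty e^{11s/10}|R|^2ds<\infty$. Together with (3.5) and Cauchy–Schwarz, this proves (4.5).

**Step 4: Proof of (ii).** Fix $\eta\in(0,\alpha)$ and define
$$
P_z=I+\frac{\alpha+1}{z-\alpha}\,n_*n_*^\top,\qquad\tilde Q_z=\frac{Q_zP_z}{z+1}.
$$
Since $Q_\alpha n_*=0$, we have $\tilde Q\in\mathbb W_\eta$. It is invertible away from $\alpha$, and also at $\alpha$ because $n_*^\top(\partial_zQ)_\alpha n_*>0$. Thus $(z+1)Q_z^{-1}=P_z\tilde Q_z^{-1}$, with $\tilde Q^{-1}\in\mathbb W_\eta$.

By (4.3), $n_s=Ae^{\alpha s}n_*+O(e^{\eta s})$ for some $A$. Then (3.8) gives, for every Lipschitz $\chi$,
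$$
q_s(\chi)=Ae^{\alpha s}\big(b(\chi)n_*+K_\alpha(\chi)c_*\big)+O(e^{\eta s}),\qquad c_*=-K_\alpha^{-1}Bn_*. \tag{4.7}
$$
We set $\Psi(x)=b(\bar\sigma_x)n_*+K_\alpha(\bar\sigma_x)c_*$. This function vanishes at the inputs. Also $c_*\ne0$, because $B^\top c_*=\Lambda_\alpha n_*\ne0$.

The function $x\mapsto K_\alpha(\bar\sigma_x)_i$ is real analytic away from $x_i$. Along a line through $x_i$, it equals $|\tilde x||\tilde x_i|\sum_jd_j\cos^j\vartheta$, where $\vartheta$ is the signed angle between $\tilde x$ and $\tilde x_i$. The coefficients $d_j\ge0$ are comparable to those of $a$. Since $a''(\varrho)=(1-\varrho^2)^{-1/2}$, we have $\sum_jj^2d_j=\infty$.

The series is thus the Fourier transform of a positive measure with infinite fourth moment, so it is not $C^4$ at $\vartheta=0$. Hence $\Psi$ is not $C^4$ at some input, and $\Psi\not\equiv0$. For $d\ge2$ the complement of the inputs is connected, so analyticity gives $\Psi\ne0$ a.e.

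**Step 5: Proof of (iii).** Define
$$
\chi_*=\big(\alpha+\tfrac12(\mathcal N-1)\big)^{-1}\sum_ic_{*,i}\bar\sigma_i.
$$
This function is nonzero, Lipschitz and $C^2$. In particular, it is not a linear combination of the $\bar\sigma_i$. It satisfies $\langle(1+\mathcal N)\chi_*,\bar\sigma_i\rangle=(K_\alpha c_*+Bn_*)_i=0$. Therefore (3.6) becomes
$$
\dot q_s(\chi_*)=\alpha q_s(\chi_*)-\sum_ic_{*,i}f_{\mu_t}(x_i)+E_s(\chi_*).
$$
The dynamics is autonomous, so we may label its initial time $t_1=e^{s_1}$. Suppose that Theorem 3.4 applies at $s_1$ with $\eta=\alpha/2$. Then (3.2), (3.3) and (3.7) give
$$
\lim_{s\to\infty}e^{-\alpha(s-s_1)}q_s(\chi_*)=q_{s_1}(\chi_*)-\frac{c_*\cdot y}\alpha+O\big(t_1\Xi+\sqrt\Xi/t_1\big),
$$
with a constant independent of $y$, $t_1$ and the initial law. By (4.7), $A\ne0$ whenever this limit is nonzero.

For the Gaussian initialization, $\rho_{s_1}=\gamma$. Hence $q_{s_1}=0$ and $\Xi\le C|y|^2$. If $c_*\cdot y^0\ne0$, the limit is nonzero when $t_1$ is large and $y$ is a sufficiently small nonzero multiple of $y^0$.

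For arbitrary $y$, choose a bounded function $v(u)$ with $\langle v,\bar\sigma_i\rangle=y_i$ for all $i$ and $\langle v,\chi_*\rangle=1+c_*\cdot y/\alpha$. Let $\rho_{s_1}$ be the law with $u\sim\gamma$ and $w|u\sim N(v(u)/t_1,1)$. Its loss is zero and $\Xi=O(t_1^{-2})$. The limit is then $1+O(1/t_1)$, which is nonzero for large $t_1$. ∎

### 4.3 Interpretation for early stopping

The limit in Theorem 4.1 lies in a space of dimension at most $M+1$ that is determined by the inputs. Any features learned at intermediate times are eventually lost.

The usual dimension argument makes this quantitative. For $m$ target functions that are orthonormal under the test distribution, Bessel's inequality shows that the average squared test error of $f_\infty$ is at least $1-(M+1)/m$. Learning all parities of degree $k$ in this way requires on the order of $\binom dk$ samples, even with noiseless labels. Any advantage of this algorithm over kernel methods therefore requires a finite stopping time.

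For ReLU with $\Gamma<1$, a finite stopping time can be necessary just to keep the predictions bounded. The training loss does not detect the divergence, because $\Psi$ vanishes on the data.

## 5 Conclusion, Limitations and Future Work

In the diffusive mean-field regime, the fate of implicit regularization depends on the activation. With a saturating activation it survives infinite training and becomes a universal Hilbert norm. With ReLU it becomes an indefinite quadratic form, which selects an interpolant when $\Gamma>1$ and admits a growing mode when $\Gamma<1$.

The width is sent to infinity before the training time. We do not estimate when the asymptotic regime begins, and we make no claim about the noiseless flow. For ReLU, we do not identify the behavior at $\Gamma=1$, and we prove $A\ne0$ only in the cases of Theorem 4.3(iii).

It would be interesting to know whether $A\ne0$ is generic, and for how long a network of finite width follows these asymptotics.

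## A Degeneracy of the Finsler Distance

In [1], $d_G$ is the infimum of $\int G(\mu_t)|\mu'|(t)\,dt$ over Wasserstein curves with given endpoints. Here $G$ is the norm of the Wasserstein gradient of $L$.

**Proposition A.1.** *If $L(\nu_0)=L(\nu_1)=0$, then $d_G(\nu_0,\nu_1)=0$. Consequently, $d_G(\mu,\cdot)$ is constant on the set of interpolants, for every $\mu$.*

*Proof.* Draw $(w_0,u_0)\sim\nu_0$, $(w_1,u_1)\sim\nu_1$ and a fair coin, independently. According to the coin, follow one of the two polygonal paths
$$
\begin{aligned}
&(w_0,u_0)\to(2w_0,u_0)\to(2w_0,u_0)\to(0,u_0)\to(0,u_1)\to(w_1,u_1),\\
&(w_0,u_0)\to(0,u_0)\to(0,u_1)\to(2w_1,u_1)\to(2w_1,u_1)\to(w_1,u_1),
\end{aligned}
$$
spending time $1/5$ on each leg. The laws form a Lipschitz Wasserstein curve. At each time, the network function is a convex combination of $f_{\nu_0}$ and $f_{\nu_1}$. It therefore interpolates the data, and $G=0$ along the curve. The second claim follows from the triangle inequality. ∎

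## B Postponed Proofs

*Existence in Remark 2.3.* Freeze a continuous function $r$ that stays within distance $1$ of its prescribed initial value. The drift has linear growth, so Girsanov's theorem gives a unique weak solution. For $t\le1$ it satisfies $|\theta_t|\le C(1+|\theta_0|+\sup_{[0,1]}|W|)$.

The resulting outputs are uniformly $\frac12$-Hölder in time. They depend continuously on $r$, by Girsanov's theorem, Pinsker's inequality and uniform integrability. Schauder's theorem gives a solution on an interval whose length is controlled by $m_2(\mu_0)$. Lemma 2.4 and (2.3) bound $m_2$ on bounded intervals, so the solution extends to all times. ∎

*Proof of Lemma 3.3.* For a probability density $\nu$ with $\sqrt{d\nu/d\gamma}\in H^1(\gamma)$, put $V_\nu=\nabla g-\frac12\nabla\log(d\nu/d\gamma)$ and $J(\nu)=\int|V_\nu|^2d\nu$. Assume $|R|\le1$.

**Step 1: A bound with a defect.** We claim that
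$$
\tfrac12\mathcal H(\nu|\gamma)\le(1+\eta)J(\nu)+C_\eta\int\big(1+|\theta|+|R||\theta|^2\big)d\nu. \tag{B.1}
$$
Let $\nu_j$ be the conditional Lebesgue density on a line parallel to the $j$-th axis. It satisfies $\nu_j'=(2\partial_jg-2V_{\nu,j}-\theta_j)\nu_j$.

If $p=1$, or if the axis is that of $w$, then $|\partial_jg|\le C(1+|\theta|)$, and we use $\sup\nu_j\le\int|\nu_j'|$. Otherwise $w$ is constant on the line and $|g|\le C|w|$. The same argument applied to $e^{-2g}\nu_j$ then gives
$$
\sup\nu_j\le e^{C|w|}\int(2|V_\nu|+|\theta|)\,\nu_j.
$$
In each case,
$$
\int\nu_j\log\nu_j\le\log\sup\nu_j\le C\int(1+|\theta|+|V_\nu|)\,\nu_j.
$$
Conditioning decreases differential entropy, so $\int\nu\log\nu$ is at most the sum over $j$ of the averages of $\int\nu_j\log\nu_j$. Hence
$$
\int\nu\log\nu\le C\sqrt{J(\nu)}+C\int(1+|\theta|)\,d\nu.
$$
Now $\frac12\mathcal H(\nu|\gamma)=\frac12\int\nu\log\nu+\frac14m_2(\nu)+C$. The inequality (2.8) holds for $\nu$ by the same proof, and $|\theta\cdot\nabla g|\le C|R|(|\theta|+|\theta|^2)$. This proves (B.1).

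**Step 2: Localization.** If $R=0$, the lemma is (2.1). Otherwise put $\lambda=|R|^{-1/4}$. Choose smooth functions with $\zeta_1^2+\zeta_2^2=1$ and uniformly bounded gradients, such that $\zeta_1=1$ on $\{|\theta|\le\lambda\}$ and $\zeta_1=0$ on $\{|\theta|\ge\lambda+1\}$. Write $\zeta_k^2\rho=\pi_k\nu^k$ with probability measures $\nu^k$. Expanding the squares gives the IMS localization formula
$$
\sum_k\pi_kJ(\nu^k)=J+\int\sum_k|\nabla\zeta_k|^2d\rho.
$$

The function $\tilde g=g1_{|\theta|\le\lambda+2}$ is bounded by $C|R|^{1/2}$ and is odd in $w$. By Jensen's inequality, $\int e^{2\tilde g}d\gamma\ge1$. For small $|R|$, (2.1) therefore gives
$$
\tfrac12\mathcal H(\nu^1|\gamma)\le(1+\eta)J(\nu^1)+\int g\,d\nu^1.
$$
Apply (B.1) to $\nu^2$ and use the convexity of entropy. All error terms are supported in $\{|\theta|>\lambda\}$, and we obtain
$$
\tfrac12\mathcal H(\rho|\gamma)\le(1+\eta)J+Z_w+C_\eta|R|^{1/4}\int_{|\theta|>\lambda}|\theta|^2d\rho.
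$$
By (2.3), the last integral is at most $4\mathcal H(\rho|\gamma)+C\exp(-|R|^{-1/2}/8)$. For small $|R|$, the entropy term can be absorbed on the left. Renaming $\eta$ concludes the proof. ∎

*Proof of Lemma 3.5.* Assume $\|\chi\|_*\le1$, and put $\varphi=w\chi$ and $v=\frac12w(1+\mathcal N)\chi$. Then $|\nabla\varphi|\le C(1+|\theta|)$, $|v|\le C(1+|\theta|^2)$, and
$$
\frac d{ds}\int\varphi\,d\rho=\int\nabla\varphi\cdot V\,d\rho.
$$

If $p=1$, integration by parts gives
$$
\int\nabla\varphi\cdot V\,d\rho=-\int v\,d\rho+2\int vg\,d\gamma+\int\nabla\varphi\cdot\nabla g\,d(\rho-\gamma).
$$
Multiplying by $e^s$ and using (2.4) proves (3.6) and (3.7).

If $p=0$, then $\nabla g$ becomes singular as $s\to\infty$, so we avoid estimating it. Put $\Theta=\mathcal D+\mathcal F+e^{-s}$. We claim that
$$
\int\nabla\varphi\cdot V\,d\rho=-\int v\,d\rho+2\int vg\,d\gamma+O(s^2\Theta). \tag{B.2}
$$
Each of the three integrals is $O(\sqrt\Theta)$, by (2.4), (3.3) and $\int v\,d\gamma=0$. If $|R|>1/s$, then $\sqrt\Theta\le Cs\Theta$, and (B.2) follows.

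Let $|R|\le1/s$. Take a cutoff $\zeta$ with bounded gradient, equal to $1$ on $\{|\theta|\le s\}$ and to $0$ on $\{|\theta|\ge s+1\}$. On its support, $|g|\le Cs|R|\le C$. Since $e^{-2g}\psi^2V=-\frac12\nabla(e^{-2g}\psi^2)$, integration by parts gives
$$
\int\zeta e^{-2g}\nabla\varphi\cdot V\,d\rho=\int\big(-\zeta v+\tfrac12\nabla\zeta\cdot\nabla\varphi\big)e^{-2g}d\rho.
$$
By (2.3), $\int_{|\theta|>s}|\theta|^2d\rho\le C\Theta$. The left-hand side therefore differs from $\int\nabla\varphi\cdot V\,d\rho$ by at most $C\sqrt J\,(s|R|+\sqrt\Theta)$. By Taylor's formula, the right-hand side equals
$$
-\int v\,d\rho+2\int\zeta vg\,d\rho+O(s^2|R|^2+\Theta).
$$
By (2.4), $\int\zeta vg\,d\rho=\int vg\,d\gamma+O(s|R|\sqrt{\mathcal F}+e^{-s})$. This proves (B.2).

Finally, replacing $\sigma_{s,x_i}$ by $\bar\sigma_i$ in $\int vg\,d\gamma$ costs $O(|R|e^{-s/2})=O(\Theta)$. Multiplying by $e^{s/2}$ gives (3.6). ∎
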